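# The Gain of the Mean-Gradient in Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit Gradient Learning (EGL) optimizes a Black-Box function by descending along its mean-gradient, the slope of a least-squares linear fit over a convex exploration domain. The shape of this domain is left free. We ask what the shape costs: by what factor can the mean-gradient be steeper than every true gradient in the domain? This factor, termed the *gain*, is the optimal constant in the accuracy guarantee behind EGL. We show that the gain equals one exactly for free sums of ellipsoids and root polytopes. We then determine its largest order in dimension $n$: (1) $n$ for general domains, even centrally symmetric ones; (2) $\log^2 n$ under coordinate sign symmetry; and (3) $\log n$ under sign and permutation symmetry. In the last class, objectives with a Lipschitz gradient have a dimension-free accuracy constant. The lower bounds also give a negative answer to a question of Hytönen and Naor on projecting Lipschitz functions onto affine functions.

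## 1. Introduction

Many Black-Box Optimization (BBO) methods query the objective near a candidate solution, fit a linear model, and move against its slope. In EGL (Sinay et al., 2020), the target of the fit is the *mean-gradient*, and the queries come from a convex domain chosen by the user. Balls, boxes and cones all appear in that work, and its trust regions rescale the coordinates during the run. Its convergence analysis rests on one constant, $\kappa_g$, which bounds the error of the mean-gradient per unit of exploration radius. The dependence of this constant on the domain was not determined. Even for the ball, the original proof gives a value of order $n$.

**Related Work** Error bounds for regression gradients are classically stated through the conditioning of the sample set (Conn et al., 2009; Audet & Hare, 2017). Hare et al. (2023) study the limit of infinitely many samples on boxes and balls. For a ball, the fitted slope is the gradient of a smoothed objective, as in Flaxman et al. (2005). In one dimension, it is always a weighted average of derivatives (Yitzhaki, 1996). In higher dimensions, nonlinear dependence between regressors can distort it (Li & Duan, 1989).

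The closest work comes from Banach space theory. Hytönen, Li and Naor (2016, Lemma 10) prove, by a reflection argument, that the affine fit over a Euclidean ball never increases a Lipschitz constant. Hytönen and Naor (2019, Secs. 1.F and 5.A) consider the fit over the unit ball of an arbitrary normed space. They raise the question of whether it increases Lipschitz constants by at most a universal factor, and they reformulate this as a Wasserstein estimate. We use both the reflection argument and the transport formulation. We know of no earlier example with an unbounded factor, and of no earlier classification of the equality case.

**Our contribution** We measure accuracy in the norm that the domain itself defines. This gives two coordinate-free constants: the gain $\Lambda$, for Lipschitz or $\mathcal C^1$ objectives, and $\kappa$, for objectives with a Lipschitz gradient. We classify the domains with $\Lambda=1$ and prove the following worst-case orders.

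| Domains in $\mathbb R^n$ | Largest $\Lambda$ | Largest $\kappa$ |
|---|---|---|
| All, or all centrally symmetric | $\Theta(n)$ | $\Theta(n)$ |
| Invariant under sign changes | $\Theta(\log^2 n)$ | between $c\log n$ and $C\log^2 n$ |
| Invariant under sign changes and permutations | $\Theta(\log n)$ | $\Theta(1)$ |

One entry remains undetermined, as the table shows.

Sections 2 and 3 define the constants and give examples. Section 4 states the main results, Section 5 evaluates the box and the cone, and Section 6 concludes. All proofs are in the Appendix.

## 2. Background

Throughout, $n\ge2$, and $c,C>0$ denote universal constants. A *domain* is a compact convex set $V\subset\mathbb R^n$ that contains $0$ and has nonempty interior. Let $X$ be uniform on $V$ and let $M=\mathbb E XX^T$. The mean-gradient of $f$ over $V_\varepsilon(x)=x+\varepsilon V$ is

$$g_\varepsilon(x)=\arg\min_{g\in\mathbb R^n}\ \mathbb E\,|\varepsilon g\cdot X-f(x+\varepsilon X)+f(x)|^2 .$$

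For $x=0$ and $\varepsilon=1$ we denote it by $Gf$, so that $Gf=M^{-1}\mathbb E[X(f(X)-f(0))]$. The general case is obtained by applying $G$ to $z\mapsto f(x+\varepsilon z)/\varepsilon$. The operator $G$ is linear, recovers the slope of an affine function, and satisfies the normal equations

$$\mathbb E[\ell(X)\,(Gf\cdot X)]=\mathbb E[\ell(X)(f(X)-f(0))]\quad\text{for every linear }\ell. \tag{1}$$

A domain is *unconditional* if it is invariant under sign changes of the coordinates. It is *1-symmetric* if it is also invariant under their permutations. We write $|\cdot|_p$ for the $\ell_p$ norm and $B_p^n$ for its unit ball.

## 3. Motivation

A Euclidean error bound changes whenever the coordinates are rescaled. To isolate the effect of shape, we measure a slope by the largest change that it predicts over the domain.

### 3.1 The Gain

Let $\|\cdot\|$ be the norm with unit ball $K=\operatorname{conv}(V\cup-V)$. Its dual norm is $\|g\|_*=\max_{v\in V}|g\cdot v|$. Lipschitz constants refer to $\|\cdot\|$. We call $f$ *$L$-smooth* if $\|\nabla f(y)-\nabla f(z)\|_*\le L\|y-z\|$ for all $y,z$.

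**Definition 1.** The gain and the smooth accuracy constant of $V$ are

$$\Lambda(V)=\sup_{f\ 1\text{-Lipschitz on }V}\|Gf\|_*,\qquad \kappa(V)=\sup_{f\ 1\text{-smooth}}\|Gf-\nabla f(0)\|_* .$$

If the mean-gradient were always an average of true gradients, the gain would be one.

**Proposition 1** (optimal accuracy). *Both constants are invariant under invertible linear maps of $V$, and $\Lambda\ge\max(1,\kappa)$. They are the smallest constants for which*

$$\|g_\varepsilon(x)-\nabla f(x)\|_*\le\Lambda\max_{y\in V_\varepsilon(x)}\|\nabla f(y)-\nabla f(x)\|_*$$

*holds for all $f\in\mathcal C^1$, and $\|g_\varepsilon(x)-\nabla f(x)\|_*\le\kappa L\varepsilon$ holds for all $L$-smooth $f$.*

Thus $\kappa L$ is the sharp, coordinate-free form of $\kappa_g$.

### 3.2 Illustrative Examples

A *reflection* is a linear involution whose fixed set is a hyperplane. It need not be orthogonal.

**Lemma 1** (reflection). *Let $s$ be a reflection with $sV=V$ and $s\theta=-\theta\ne0$. Define the linear function $\xi$ by $x-sx=2\xi(x)\theta$. Then*

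$$\theta\cdot Gf=\frac{\mathbb E[\xi(X)(f(X)-f(sX))]}{2\,\mathbb E\,\xi(X)^2}. \tag{2}$$

*In particular, $|\theta\cdot Gf|\le\|\theta\|$ for every 1-Lipschitz $f$.*

It follows that the ball and the cross-polytope $B_1^n$ have gain one. The prism $\Pi_n=[-1,1]\times B_1^{n-1}$ has gain at most two, since each vertex is a sum of two reflection directions of norm one.

Now bend this prism slightly:

$$P_n=\Big\{(t,z)\in[-1,1]\times\mathbb R^{n-1}:\ \Big|z-\frac{t|t|}{n}e_1\Big|_1\le1-\frac{t^2}{n}\Big\}.$$

The triangle inequality gives $(1-2/n)\Pi_n\subset P_n\subset\Pi_n$, so the two shapes are nearly identical. Yet the gain of $P_n$ has order $n$. The reason is that $z_1$ ranges up to $1$ but typically has size $1/n$. A bend of size $1/n$ therefore makes $nz_1$ a useful predictor of $t|t|$. The fit then assigns a slope of order $n$ to $z_1$, even when the objective depends only on $t$.

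## 4. Design & Analysis

### 4.1 Domains with Unit Gain

A *root system* is a finite set $\Phi$ of nonzero vectors such that, for each $\theta\in\Phi$, the orthogonal reflection in $\theta^\perp$ preserves $\Phi$ and $\Phi\cap\mathbb R\theta=\{\pm\theta\}$. No integrality is assumed. The irreducible root systems have types $A_r$, $B_r$, $D_r$, $E_6$, $E_7$, $E_8$, $F_4$, $H_3$, $H_4$ and $I_2(m)$, with an arbitrary length on each orbit of roots (Humphreys, 1990).

**Theorem 1.** *The following are equivalent.*

1. *$\Lambda(V)=1$.*
2. *$V=-V$, and every extreme point $\theta$ of $V$ is sent to $-\theta$ by a reflection that preserves $V$.*
3. *After an invertible linear map, $V=\operatorname{conv}(V_1\cup\dots\cup V_r)$, where the $V_j$ span mutually orthogonal subspaces, and each $V_j$ is a centered Euclidean ball or the convex hull of an irreducible root system.*

Besides balls and cross-polytopes, the list contains the regular $2m$-gons, the cuboctahedron, the icosidodecahedron, the 600-cell and the 240-vertex polytope of $E_8$.

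### 4.2 General Domains

**Theorem 2.** *Every domain satisfies $\kappa(V)\le\Lambda(V)\le n+1$. The set $P_n$ is a centrally symmetric domain with*

$$\Lambda(P_n)\ge\frac{n}{400},\qquad\kappa(P_n)\ge\frac{n}{1600}.$$

When $V=-V$, the orthogonal projection of $f$ onto the affine functions in $L_2(V)$ is $x\mapsto\mathbb Ef(X)+Gf\cdot x$. Hence $\Lambda(V)$ is the Lipschitz operator norm studied by Hytönen and Naor. By linear invariance, we may place $P_n$ in isotropic position.

**Corollary 1.** *Over all $n$-dimensional isotropic normed spaces, the largest Lipschitz operator norm of the orthogonal projection onto affine functions on the unit ball has order $n$. In particular, it is not bounded by a universal constant.*

### 4.3 Domains with Coordinate Symmetries

The linear part of the input mapping in EGL is diagonal, so it preserves unconditional domains. This symmetry reduces the worst case from linear to polylogarithmic.

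**Theorem 3.** *Every unconditional domain satisfies $\Lambda(V)\le2(3+\log n)^2$. For all large $n$, there is an unconditional domain $U_n$ with $\Lambda(U_n)\ge c\log^2n$ and $\kappa(U_n)\ge c\log n$.*

**Theorem 4.** *Every 1-symmetric domain satisfies*

$$\Lambda(V)\le4(3+\log n),\qquad\kappa(V)\le\tfrac92 .$$

*For all large $n$, the domain $S_n=\{x:|x|_1\le n,\ |x|_\infty\le2\log n\}$ has $\Lambda(S_n)\ge c\log n$.*

Thus an ordinary $\ell_1$ budget combined with a box constraint already has unbounded gain.

### 4.4 Convergence

The constant $\kappa$ sets the accuracy floor of descent at a fixed radius.

**Corollary 2.** *Let $f$ be $L$-smooth and bounded below. Set $x_{k+1}=x_k-\varepsilon v_k$, where $v_k$ maximizes $g_\varepsilon(x_k)\cdot v$ over $v\in K$. For some $k\le2(f(x_0)-\inf f)/(L\varepsilon^2)$,*

$$\|\nabla f(x_k)\|_*\le(2\kappa+1)L\varepsilon .$$

*Conversely, for $V=P_n$ and any $L,\varepsilon>0$, there is a strongly convex $L$-smooth $f$ with $g_\varepsilon(0)=0$ and $\|\nabla f(0)\|_*\ge nL\varepsilon/1600$.*

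## 5. Evaluation of Practical Domains

Besides the ball, Sinay et al. use a box and a conical sector of a ball.

**Proposition 2** (box). *Every centered box satisfies $\frac{3n}{2(n+1)}\le\Lambda\le\frac32$ and $\kappa\ge\frac3{16}$.*

**Proposition 3** (cone). *Let $V=\{x:|x|_2\le1,\ x_1\ge|x|_2\cos\phi\}$ with $0<\phi\le\pi/2$, and let $h=\mathbb EX_1$. Then*

$$\frac1{8h}\le\kappa(V)\le\Lambda(V)\le1+\frac1h .$$

Since $h\ge\frac n{n+1}\cos\phi$, a cone with a fixed acute half-angle has bounded gain. For the half-ball, $h\le(\mathbb EX_1^2)^{1/2}=(n+2)^{-1/2}$, so $\kappa\ge\sqrt n/8$.

## 6. Conclusions

Convexity of the exploration domain controls the mean-gradient only up to a factor of order $n$. Coordinate symmetries reduce this factor to $\log^2n$ or $\log n$, and it equals one precisely for free sums of ellipsoids and root polytopes. These results concern the exact mean-gradient. Sampling and network training add errors that are not analyzed here. The largest order of $\kappa$ over unconditional domains remains open.

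## References

- Artstein-Avidan, S., Klartag, B., and Milman, V. The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika* 51, 2004.
- Audet, C. and Hare, W. *Derivative-Free and Blackbox Optimization*. Springer, 2017.
- Barlow, R., Marshall, A., and Proschan, F. Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.* 34, 1963.
- Conn, A., Scheinberg, K., and Vicente, L. *Introduction to Derivative-Free Optimization*. SIAM, 2009.
- Eaton, M. and Perlman, M. Generating $O(n)$ with reflections. *Pacific J. Math.* 73, 1977.
- Flaxman, A., Kalai, A., and McMahan, H. B. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- Hare, W., Jarry-Bolduc, G., and Planiden, C. Limiting behaviour of the generalized simplex gradient as the number of points tends to infinity on a fixed shape in $\mathbb R^n$. *Set-Valued Var. Anal.* 31, 2023.
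- Humphreys, J. *Reflection Groups and Coxeter Groups*. Cambridge, 1990.
- Hytönen, T., Li, S., and Naor, A. Quantitative affine approximation for UMD targets. *Discrete Analysis*, 2016. arXiv:1510.00276.
- Hytönen, T. and Naor, A. Heat flow and quantitative differentiation. *J. Eur. Math. Soc.* 21, 2019. arXiv:1608.01915.
- Kannan, R., Lovász, L., and Simonovits, M. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 1995.
- Li, K.-C. and Duan, N. Regression analysis under link violation. *Ann. Statist.* 17, 1989.
- Sinay, M., Sarafian, E., Louzoun, Y., Agmon, N., and Kraus, S. Explicit Gradient Learning for Black-Box Optimization. *ICML*, 2020. arXiv:2006.08711.
- Villani, C. *Topics in Optimal Transportation*. AMS, 2003.
- Yitzhaki, S. On using linear regressions in welfare economics. *J. Bus. Econom. Statist.* 14, 1996.

## Appendix A. Theoretical Analysis

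We use four published results.

- **(F1)** Let $\nu$ be a finite signed measure of total mass zero on a compact metric space, with $\int f\,d\nu\le1$ for all 1-Lipschitz $f$. Then $\nu$ is the difference of the two marginals of a finite nonnegative measure $\pi$ with $\int\operatorname{dist}(y,z)\,d\pi\le1$ (Kantorovich–Rubinstein duality; Villani, 2003).
- **(F2)** If the closed subgroup of $O(d)$ generated by a set of orthogonal reflections is infinite and irreducible, then it equals $O(d)$ (Eaton & Perlman, 1977).
- **(F3)** If $X$ is uniform on a convex body $V\subset\mathbb R^n$ and $\ell$ is linear, then $\max_V|\ell-\mathbb E\ell(X)|\le\sqrt{n(n+2)\operatorname{Var}\ell(X)}$ (Kannan et al., 1995, Theorem 4.1).
- **(F4)** If $Y\ge0$ has a log-concave density, then $(\mathbb EY^p/p!)^{1/p}$ is nonincreasing in the integer $p\ge1$ (Barlow et al., 1963).

Coordinates of $X$ have log-concave densities, by the Brunn–Minkowski inequality.

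### A.1 The Gain

**Proof of Proposition 1.** For invertible $A$, we have $G_{AV}f=A^{-T}G_V(f\circ A)$. The dual norm of $g$ for $AV$ equals that of $A^Tg$ for $V$. This gives the invariance. Linear functions give $\Lambda\ge1$.

By translation and scaling, take $x=0$ and $\varepsilon=1$. The statement about $\kappa$ is then its definition. The function $z\mapsto f(z)-\nabla f(0)\cdot z$ has Lipschitz constant at most $\max_V\|\nabla f-\nabla f(0)\|_*$ on $V$. Applying $G$ proves the inequality with $\Lambda$, and also $\kappa\le\Lambda$.

For optimality, take a 1-Lipschitz $f$ with $f(0)=0$ and extend it to $\mathbb R^n$ with the same constant. The function $\operatorname{sgn}(f)(|f|-\delta)_+$ is 1-Lipschitz and vanishes on $\delta K$. Convolve it with a smooth probability density supported in $\frac\delta2K$. The result $f_\delta$ has $\nabla f_\delta(0)=0$ and $\|\nabla f_\delta\|_*\le1$, and it converges uniformly to $f$ as $\delta\to0$. Hence $Gf_\delta\to Gf$, and no smaller constant is valid. ∎

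**Proof of Lemma 1.** The vectors $X$ and $sX$ have the same law, and $\xi\circ s=-\xi$. Therefore $\mathbb E[\xi(X)u(X)]=\frac12\mathbb E[\xi(X)(u(X)-u(sX))]$ for every bounded measurable $u$. Apply this to both sides of (1) with $\ell=\xi$. The left side becomes $(\theta\cdot Gf)\,\mathbb E\xi^2$, which proves (2). Finally, $|f(x)-f(sx)|\le2|\xi(x)|\,\|\theta\|$ when $f$ is 1-Lipschitz. ∎

### A.2 Domains with Unit Gain

**Proof of Theorem 1.** For the first two implications, apply a linear map so that $M=I$. Every linear symmetry $s$ of $V$ satisfies $sMs^T=M$, so it is now orthogonal.

*$1\Rightarrow2$.* Let $\theta$ be an extreme point of $K$ and let $\mu$ be the law of $X$. Define

$$d\nu(x)=(\theta\cdot x)\,d\mu(x)-b\,d\delta_0(x),\qquad b=\mathbb E[\theta\cdot X].$$

This measure has total mass zero, and $\int f\,d\nu=\theta\cdot Gf\le1$ for 1-Lipschitz $f$. Let $\pi$ be given by (F1). Then

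$$\int\|y-z\|\,d\pi\le1,\qquad\int(y-z)\,d\pi=\int x\,d\nu(x)=\theta .$$

Push $\|y-z\|\,d\pi$ forward under $(y,z)\mapsto(y-z)/\|y-z\|$, and place any missing mass at $0$. This gives a probability measure on $K$ with barycenter $\theta$. Since $\theta$ is extreme, that measure is $\delta_\theta$. Thus $y-z$ is parallel to $\theta$ for $\pi$-almost every pair.

Consequently, the orthogonal projection of $\nu$ onto $\theta^\perp$ vanishes. As $n\ge2$, the projected point mass is singular with respect to the projection of $(\theta\cdot x)\,d\mu$. Each part therefore vanishes separately. So $\theta\cdot x$ integrates to zero along almost every chord of $V$ parallel to $\theta$, which places the midpoint of the chord in $\theta^\perp$. Let $s_\theta$ be the orthogonal reflection in $\theta^\perp$. The convex bodies $V$ and $s_\theta V$ agree up to a null set, and hence they are equal.

One of $\pm\theta$ lies in $V$, because $\theta$ is extreme in $\operatorname{conv}(V\cup-V)$. The reflection shows that both do. Thus $V$ contains all extreme points of $K$, and $V=K$.

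*$2\Rightarrow3$.* Let $\Phi$ be the set of extreme points of $V$. Join two of them when they are not orthogonal. The connected components $\Phi_j$ span mutually orthogonal subspaces $H_j$, and $\Phi_j=\Phi\cap H_j$. For $\theta\in\Phi_j$, the reflection $s_\theta$ preserves $\Phi$ and $H_j$, and hence $\Phi_j$.

These reflections act irreducibly on $H_j$. Indeed, if a subspace $F\subset H_j$ is invariant under $s_\theta$, then $\theta\in F\cup F^\perp$. By connectedness, $\Phi_j\subset F$ or $\Phi_j\subset F^\perp$.

If $\Phi_j$ is finite, it is an irreducible root system, and we set $V_j=\operatorname{conv}\Phi_j$. Otherwise there are infinitely many distinct reflections. By (F2), $V_j=V\cap H_j$ is then invariant under $O(H_j)$, so it is a ball. In both cases $\Phi_j\subset V_j\subset V$. Hence $V=\operatorname{conv}\Phi=\operatorname{conv}\bigcup_jV_j$.

*$3\Rightarrow1$.* Here $V=-V$. Every extreme point $\theta$ is a root or a point on one of the spheres. The reflection $s_\theta$ preserves its own piece and fixes the others. Lemma 1 gives $|\theta\cdot Gf|\le1$ for 1-Lipschitz $f$, and $\|Gf\|_*$ is attained at an extreme point. ∎

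### A.3 General Domains

**Proof of Theorem 2.** For linear $\ell$, (F3) and the Cauchy–Schwarz inequality give

$$\max_V|\ell|\le|\mathbb E\ell|+\sqrt{n(n+2)\operatorname{Var}\ell}\le(n+1)(\mathbb E\ell^2)^{1/2}.$$

Let $f$ be 1-Lipschitz and take $\ell(x)=Gf\cdot x$. This is an orthogonal projection of $f-f(0)$, and $|f-f(0)|\le1$ on $V$. So $\mathbb E\ell^2\le1$ and $\Lambda\le n+1$.

For the lower bound, put $q(t)=t|t|$. The set $P_n$ is centrally symmetric because $q$ is odd. It is convex because

$$\Big|z_1-\frac{q(t)}n\Big|+\frac{t^2}n=\max\Big\{z_1+\frac{2t_-^2}n,\ -z_1+\frac{2t_+^2}n\Big\}$$

is a convex function. It contains $\theta=(0,e_1)$, and $|t|\le\|(t,z)\|$.

Write $X=(T,Z)$. The density of $T$ is proportional to $(1-t^2/n)^{n-1}$, and

$$Z=\frac{q(T)}ne_1+\Big(1-\frac{T^2}n\Big)U,$$

where $U$ is uniform on $B_1^{n-1}$ and independent of $T$. In particular, $\mathbb EU_1^2=2/(n(n+1))$.

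Choose $\beta$ to minimize $\mathbb E(q(T)-\beta T)^2$. Set $r=q(T)-\beta T$ and $\rho=\mathbb Er^2$. The normalizing integral of the density of $|T|$ on $[0,1]$ is at most one. By Bernoulli's inequality, this density is at least $1-t^2$. Therefore

$$\rho\ge\min_b\int_0^1(t^2-bt)^2(1-t^2)\,dt=\frac2{35}-\frac{(1/12)^2}{2/15}=\frac{17}{3360}.$$

The linear function $\ell(X)=Z_1-\beta T/n$ equals $r/n+(1-T^2/n)U_1$. It is orthogonal to $1$, to $T$, and to $Z_j$ for $j\ge2$. Moreover, $\mathbb E[\ell Z_1]=\mathbb E\ell^2\le(\rho+2)/n^2$. If $f$ depends only on $t$ and $\mathbb E[rf(T)]\ge0$, then (1) gives

$$\theta\cdot Gf=\frac{\mathbb E[rf(T)]}{n\,\mathbb E\ell^2}\ge\frac{n\,\mathbb E[rf(T)]}{\rho+2}. \tag{3}$$

Note that $\rho/(\rho+2)>1/397$.

The function $f=q(t)-t$ is 1-Lipschitz on $P_n$, since its derivative is $2|t|-1$. It has $\mathbb E[rf]=\rho$, so $\Lambda\ge n/397$.

The function $f_0=t_+^2/2=(t^2+q(t))/4$ is convex and 1-smooth, with $\nabla f_0(0)=0$. Since $r$ is odd in $T$, we have $\mathbb E[rf_0]=\rho/4$. Hence $\kappa\ge\|Gf_0\|_*\ge n/1588$. ∎

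### A.4 Coordinate Symmetries: Upper Bounds

Let $V$ be unconditional and put $\sigma_i^2=\mathbb EX_i^2$. Given the other coordinates, $X_i$ is uniform on an interval $[-a_i,a_i]$. Define

$$d_i=a_i-|X_i|,\qquad w_i=\frac{a_i^2-X_i^2}{2\sigma_i^2}.$$

The matrix $M$ is diagonal, so $(Gf)_i=\mathbb E[X_if(X)]/\sigma_i^2$. Integration by parts on each chord gives, for Lipschitz $f$,

$$(Gf)_i=\mathbb E[w_i\,\partial_if(X)]. \tag{4}$$

An unconditional norm is monotone in the absolute values of the coordinates. Hence $\|(w_i\theta_i)_i\|\le\max_iw_i$ for $\theta\in V$, and

$$\Lambda(V)\le\mathbb E\max_iw_i. \tag{5}$$

**Proof of the upper bound in Theorem 3.** Let $p=\max(3,\lceil\log n\rceil)$ and $W=\max_ia_i/\sigma_i$. Applying (F4) to $|X_i|$ and using $(p+1)!\le p^p$ gives

$$\mathbb Ea_i^p=(p+1)\mathbb E|X_i|^p\le(p+1)!\,(\sigma_i/\sqrt2)^p\le(p\sigma_i/\sqrt2)^p .$$

Thus $\mathbb EW^2\le(\mathbb EW^p)^{2/p}\le n^{2/p}p^2/2\le e^2p^2/2$. Since $w_i\le W^2/2$, inequality (5) gives $\Lambda\le e^2p^2/4\le2(3+\log n)^2$. ∎

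**Lemma 2.** *If $V$ is 1-symmetric, then $d_i\le a_j$ for all $i,j$, at every point of $V$.*

*Proof.* The case $i=j$ is immediate. Let $i\ne j$, and assume by symmetry that $x\ge0$. Keep all coordinates other than $i$ and $j$ fixed. The pair $(a_i,x_j)$ gives a point of $V$. By unconditionality so does $(a_i,0)$, and by permutation so does $(0,a_i)$. The segment between the last two pairs contains $(x_i,a_i-x_i)$. Hence $a_j\ge a_i-x_i$. ∎

**Proof of the upper bounds in Theorem 4.** All $\sigma_i$ equal a common value $\sigma$, and $\mathbb Ea_1^2=3\sigma^2$. By Lemma 2,

$$w_i=\frac{d_i(a_i+|X_i|)}{2\sigma^2}\le\frac{a_1}{\sigma}W .$$

Inequality (5) and Cauchy–Schwarz give $\Lambda\le\sqrt3\,ep/\sqrt2\le4(3+\log n)$.

Now let $f$ be 1-smooth. By mollifying and subtracting a linear function, we may assume that $f\in\mathcal C^\infty$ and $\nabla f(0)=0$. On $[-a,a]$, put $d(t)=a-|t|$. Then

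$$a^2-t^2=d^2+2|t|d,\qquad (td^2)'=d^2-2|t|d .$$

Since $td^2$ vanishes at both endpoints, every smooth $F$ satisfies

$$\int_{-a}^a\frac{a^2-t^2}2F\,dt=\int_{-a}^ad^2\Big(F+\frac t2F'\Big)dt .$$

Substituting this into (4), we obtain

$$(Gf)_i=\sigma^{-2}\,\mathbb E\big[d_i^2\big(\partial_if+\tfrac12X_i\,\partial_{ii}f\big)\big]. \tag{6}$$

On $V$ we have $\|\nabla f\|_*\le1$. Also, $|(Du)^T\nabla^2f\,(Dv)|\le\|u\|\|v\|$ for every diagonal sign matrix $D$. Averaging over $D$ gives $|\sum_iu_iv_i\partial_{ii}f|\le\|u\|\|v\|$.

For $\theta\in V$, take $u=(d_i^2\theta_i)_i$ and $v=X$. Lemma 2 gives $\|u\|\le a_1^2$. By (6),

$$|\theta\cdot Gf|\le\tfrac32\,\mathbb Ea_1^2/\sigma^2=\tfrac92 .\qquad∎$$

### A.5 Coordinate Symmetries: Lower Bounds

Let $s_i$ change the sign of coordinate $i$. For unconditional $V$, equation (2) reads

$$(Gf)_i=\frac{\mathbb E[X_i(f(X)-f(s_iX))]}{2\sigma_i^2}. \tag{7}$$

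If $f$ is nondecreasing in $x_i$, the integrand is nonnegative. We may then restrict it to any event to obtain a lower bound.

**Proof of the lower bound in Theorem 4.** Set $R=2\log n$, $k=\lfloor n^{1/3}\rfloor$ and $p=\log k$. For large $n$, the vector $\theta=R(e_1+\dots+e_k)$ lies in $S_n$. The function $f(x)=R^{-1}\max_{i\le k}x_i$ is 1-Lipschitz and nondecreasing in each coordinate.

For $i\le k$, define the disjoint events

$$A_i=\{p\le|x_i|\le p+1,\ \ |x_j|\le p-1\text{ for all }j\le k,\ j\ne i\},$$

and let $A$ be their union. On $A_i$ we have $x_i(f(x)-f(s_ix))\ge p/R$. Hence (7) gives

$$\theta\cdot Gf\ge\frac{p}{2\sigma^2}\,\mathbb P(X\in A). \tag{8}$$

Let $Y$ be uniform on $nB_1^n$. Then $\mathbb P(|Y_1|>t)=(1-t/n)_+^n\le e^{-t}$. It follows that $\mathbb EY_1^2\le2$ and $\mathbb P(Y\notin S_n)\le1/n$. Since $X$ has the law of $Y$ conditioned on $S_n$, we get $\sigma^2\le4$ and $\mathbb P(X\in A)\ge\mathbb P(Y\in A)-1/n$.

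The density of $(Y_1,\dots,Y_k)$ is

$$\frac{n!}{(n-k)!\,(2n)^k}\Big(1-\frac{|y|_1}n\Big)_+^{n-k}.$$

On $A$, we have $|y|_1\le k(p+1)=o(\sqrt n)$. So this density is $(1+o(1))2^{-k}e^{-|y|_1}$, uniformly on $A$. Therefore

$$\mathbb P(Y\in A)=(1+o(1))\,ke^{-p}(1-e^{-1})(1-e/k)^{k-1}\longrightarrow(1-e^{-1})e^{-e}>0 .$$

Together with (8), this proves $\Lambda(S_n)\ge c\log n$. ∎

**Proof of the lower bounds in Theorem 3.** We use the standard representation of a log-concave density as an approximate marginal of a convex body (see Artstein-Avidan et al., 2004). Take $n$ large and set

$$p=\tfrac15\log n,\qquad k=\lfloor e^p/p\rfloor,\qquad m=n-2k,\qquad Q=[-p^2,p^2]\times[-p,p].$$

With $\psi(u,v)=\sum_{b=1}^k\max(|u_b|,|v_b|)$, define the unconditional domain

$$U_n=\{(u,v,y)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^m:\ (u_b,v_b)\in Q\text{ for all }b,\ \ |y|_\infty\le1-\psi(u,v)/m\}.$$

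*The marginal.* On $Q^k$ we have $\psi\le kp^2=o(\sqrt m)$. The density of $(u,v)$ is proportional to $(1-\psi/m)^m$, which is $(1+o(1))e^{-\psi}$ uniformly. It is thus within a factor of two of the density of $\nu^{\otimes k}$, where $\nu$ has density $N^{-1}e^{-\max(|u|,|v|)}$ on $Q$.

Integrating over concentric squares gives $1\le N\le8$ and $\int u^2\,d\nu\le48$. So each coordinate $u_b$ has variance at most $96$ under the uniform law on $U_n$.

*The objective.* Let

$$f=\frac1{2p}\log\sum_{b=1}^k e^{2p\zeta_b},\qquad\zeta_b=\frac{v_b}p+\frac{u_b}{p^2},\qquad\pi_b=\frac{e^{2p\zeta_b}}{\sum_je^{2p\zeta_j}} .$$

Each linear function $\zeta_b$ has dual norm at most two. Thus $f$ is 2-Lipschitz. Its Hessian is $2p$ times the covariance of the vectors $\nabla\zeta_b$ under the weights $\pi_b$, so $f$ is $8p$-smooth. Also, $\partial f/\partial u_b=\pi_b/p^2\ge0$.

Let $\theta\in U_n$ have $u_b=p^2$ for all $b$, with $v=0$ and $y=0$. Then $\theta\cdot\nabla f=1$ everywhere.

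*Rare blocks.* Split the following integral at $|u|=p$. For $p\ge4$,

$$\int e^{2v+2u/p}\,d\nu\le2pe^2\int_{-p}^pe^v\,dv+e^{2p}\int_p^\infty e^{-(1-2/p)u}\,du\le30pe^p .$$

By Markov's inequality, the event $\sum_{j\ne b}e^{2p\zeta_j}\le60e^{2p}$ has $\nu^{\otimes k}$-probability at least $1/2$. Let $A_b$ be its intersection with

$$\{p-1\le v_b\le p,\ \ p/2\le|u_b|\le p\}.$$

The latter set has area $p$, and the density of $\nu$ on it is at least $e^{-p}/8$. Independence and the density comparison give $\mathbb P(X\in A_b)\ge pe^{-p}/32$.

Start at a point of $A_b$ and move $u_b$ to $-u_b$. Along this segment $e^{2p\zeta_b}\ge e^{2p-4}$, so $\pi_b\ge c_0:=(1+60e^4)^{-1}$. The integrand of (7) for the coordinate $u_b$ is therefore at least $2c_0u_b^2/p^2\ge c_0/2$ on $A_b$. Summing over the blocks,

$$\theta\cdot Gf\ge kp^2\cdot\frac{c_0/2}{192}\cdot\frac{pe^{-p}}{32}\ge cp^2 .$$

Hence $\Lambda(U_n)\ge cp^2/2$ and $\kappa(U_n)\ge(cp^2-1)/(8p)$. ∎

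### A.6 Convergence Analysis

**Proof of Corollary 2.** Two applications of Proposition 1 give $\nabla f(x_k)\cdot v_k\ge\|\nabla f(x_k)\|_*-2\kappa L\varepsilon$. By smoothness,

$$f(x_{k+1})\le f(x_k)-\varepsilon\|\nabla f(x_k)\|_*+(2\kappa+\tfrac12)L\varepsilon^2 .$$

While $\|\nabla f(x_k)\|_*>(2\kappa+1)L\varepsilon$, each step lowers $f$ by more than $L\varepsilon^2/2$. This proves the first claim.

For the second, take $f_0$ from Section A.3 and set

$$f(x)=(1-\eta)\big(f_0(x)-Gf_0\cdot x\big)+\delta|x|_2^2,\qquad\eta=1/200 .$$

For small $\delta>0$, this function is strongly convex and 1-smooth. Since $P_n=-P_n$, the operator $G$ annihilates even functions, so $Gf=0$. Moreover, $\|\nabla f(0)\|_*\ge(1-\eta)n/1588\ge n/1600$. The function $x\mapsto L\varepsilon^2f(x/\varepsilon)$ has the required properties. ∎

## Appendix B. Practical Domains

**Proof of Proposition 2.** By linear invariance, take $V=[-1,1]^n$. Then $w_i=\frac32(1-X_i^2)$, and (5) gives $\Lambda\le3/2$.

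Let $k$ be the largest odd integer not exceeding $n$, and let $f$ be the median of $x_1,\dots,x_k$. This function is 1-Lipschitz. Almost everywhere, $\partial_if$ is the indicator that $x_i$ is the median. Since $(f(X)+1)/2$ has the $\mathrm{Beta}(\frac{k+1}2,\frac{k+1}2)$ law, $\mathbb Ef(X)^2=1/(k+2)$. For $\theta=(1,\dots,1)$, equation (4) yields

$$\theta\cdot Gf=\frac32\Big(1-\frac1{k+2}\Big)\ge\frac{3n}{2(n+1)} .$$

Finally, the 1-smooth function $(x_1)_+^2/2$ has zero gradient at the origin and satisfies $(Gf)_1=3/16$. ∎

**Proof of Proposition 3.** By rotational symmetry, $M$ is diagonal, so

$$(Gf)_1=\frac{\mathbb E[X_1(f(X)-f(0))]}{\mathbb EX_1^2}.$$

Since $X_1\ge0$, every 1-Lipschitz $f$ satisfies $|(Gf)_1|\le h/\mathbb EX_1^2\le1/h$.

Write $\theta\in V$ as $\theta_1e_1+\theta'$, where $0\le\theta_1\le1$ and $\theta'\perp e_1$. If $\theta'\ne0$, the orthogonal reflection $s$ reversing $\theta'$ preserves $V$, and $\theta'=(\theta-s\theta)/2\in K$. Lemma 1 gives $|\theta'\cdot Gf|\le1$. Thus $\Lambda\le1+1/h$.

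For the lower bound, take $f=|x|_2^2/2$, which is 1-smooth because $K\subset B_2^n$. Polar coordinates give $\mathbb E[X_1|X|_2^2]=\frac{n+1}{n+3}h\ge h/2$. By (F4), $\mathbb EX_1^2\le2h^2$. Hence $(Gf)_1\ge1/(8h)$. Since $e_1\in V$ and $\nabla f(0)=0$, it follows that $\kappa\ge1/(8h)$. ∎
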